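# Tight Inner-Product Lower Bounds for Ridge Regression and Positive Definite Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Quadratic Solver of Agarwal, Bullins and Hazan solves a ridge regression problem with $m\ge d$ examples, $d$ features and condition number $\kappa$ using $\tilde O(m+\sqrt{\kappa d})\log^2(1/\varepsilon)$ vector operations. We prove that, for $\kappa\ge 10d$, large $d$ and small $\varepsilon$, every randomized algorithm that accesses the data through linear combinations and inner products needs $\Omega(\min\{d^2,\sqrt{\kappa d}\log(1/\varepsilon)\})$ inner products. This holds even if leverage score estimates are free.

The bound follows from a tight result on adaptive linear measurements. Up to an additive $d$, solving a $d\times d$ positive definite system of condition number $K\ge2$ to relative error $\varepsilon\le1/2$ takes $\Theta(d\min\{d,\sqrt K\log(1/\varepsilon)\})$ scalar linear measurements of the matrix. No relation between $d$, $K$ and $\varepsilon$ is assumed. The main tool is a volumetric form of Barvinok–Pataki rank reduction.

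## 1 Introduction

A Newton step for a regularized generalized linear model requires the solution of a system

$$A\mathbf x=\mathbf b,\qquad A=\sum_{i=1}^m(\mathbf v_i\mathbf v_i^\top+\lambda I)\in\mathbb R^{d\times d}. \tag{1}$$

The Fast Quadratic Solver (FQS) of Agarwal et al. (2017, Theorem 15 and its erratum) samples $O(d\log d)$ summands by leverage scores and uses their weighted sum as a preconditioner, which it inverts by accelerated SVRG. For $m\ge d$ it runs in time $\tilde O(m+\sqrt{\kappa d})\,d\log^2(1/\varepsilon)$, where $\kappa$ is a finite-sum condition number. Agarwal et al. (2020) later reduced $\log^2(1/\varepsilon)$ to $\log(1/\varepsilon)$. In this paper we ask whether the remaining term $\sqrt{\kappa d}\log(1/\varepsilon)$ can be reduced further.

The usual finite-sum oracle cannot answer this question. A generic gradient query reveals a rank-one summand entirely, so $m$ queries determine $A$. FQS, however, uses the data in a more limited way. Once it has its sampling probabilities, it only forms linear combinations of vectors and takes inner products, at a cost of $\Theta(d)$ each on dense data. We therefore count inner products, and make linear combinations, memory and scalar computation free.

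**Theorem 1 (Informal).** *Let $m\ge d$, $\kappa\ge10d$ and $\varepsilon\le1/4$. A randomized algorithm that solves (1) to relative error $\varepsilon$ through linear combinations and inner products of the data needs*

$$\Omega\big(\min\{d^2,\ \sqrt{\kappa d}\,\log(1/\varepsilon)\}\big)-d$$

*inner products, even when it is given factor-2 estimates of all leverage scores.*

The precise statement is Theorem 6. The restriction on $\kappa$ is harmless, since otherwise $\sqrt{\kappa d}=O(m)$. The cap $d^2$ is needed, because for $m=O(d)$ the whole Gram matrix costs $O(d^2)$ inner products.

An inner product of two combinations of the data is a linear function of the Gram matrix. Our main result allows arbitrary linear functions.

**Theorem 2 (Informal).** *For all $d\ge1$, $K\ge2$ and $\varepsilon\le1/2$, the number $T$ of adaptive linear measurements needed to solve a $d\times d$ positive definite system of condition number $K$ to relative error $\varepsilon$ satisfies*

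$$T+d=\Theta\big(d\min\{d,\ \sqrt K\log(1/\varepsilon)\}\big).$$

The precise statement is Theorem 7. In words, the better of Chebyshev iteration and reading the whole matrix is optimal.

### 1.1 Overview of Techniques

A linear measurement can reveal a little about every direction, so there is no explored subspace whose growth could be tracked. We instead amplify the solver until it uses a constant fraction of $d^2$ measurements, and argue at that scale.

- Let $s\approx d/\sqrt K$. We draw a Gaussian vector $\mathbf y$, give $H\mathbf y$ to the solver, and run $J$ rounds of iterative refinement. If $H$ has condition number $K$, we recover $\mathbf y$ to accuracy about $\varepsilon^J$. If $H$ has an $s$-dimensional kernel, this happens with probability at most about $\varepsilon^{Js}$. A solver therefore gives a rank test with very few false positives.
- We show that a test with $d^2/16$ measurements accepts a Wishart matrix of moderate norm at most $e^{O(s^2)}$ times as often as it accepts some positive semidefinite matrix of corank $s$. The matrices consistent with a transcript form an affine slice of the semidefinite cone. We push the mass of the slice radially to its boundary, which creates a kernel vector, and repeat $s$ times while controlling the Jacobians.

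Together these give $J\log(1/\varepsilon)=O(s)$ whenever $J$ rounds fit in the budget, which is the desired bound.

### 1.2 Comparison with Related Work

*Finite Sums*: The lower bound of Woodworth and Srebro (2016) has $\sqrt{\kappa m}$ in place of $\sqrt{\kappa d}$ and needs $d\gg m$. Arjevani and Shamir (2017) prove a similar bound for a structured class of second-order methods, in exponentially large dimension when the sampling is adaptive. They conjecture that in low dimension the possible gain amounts to replacing $m$ by $d$, as FQS does. Theorem 1 establishes this for the square-root term and for inner-product algorithms, up to the cap $d^2$. Lee and Sidford (2013) prove that accelerated coordinate descent is optimal under a span assumption on the iterates, and ask whether the assumption is needed. Theorem 2 covers partial derivatives and makes no such assumption.

*Matrix-Vector Products*: Braverman et al. (2020) used Wishart matrices to prove lower bounds for randomized linear system solvers. Dereziński et al. (2026) obtained the sharp bound $\Omega(\sqrt K\log(1/\varepsilon))$ in high dimension, and they also use iterative refinement in a reduction. Shamir (2026) gave a short proof in dimension $O(K\log^2(1/\varepsilon))$. A product is a batch of $d$ special measurements, so these results do not imply Theorem 2. Conversely, Theorem 2 gives the same bound, up to constants, as soon as $d\ge\sqrt K\log(1/\varepsilon)$.

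*Scalar Queries*: The closest work is that of Dorn et al. (2026). They show that minimizing strongly convex quadratics takes $\Omega(d\min\{d,\sqrt K\})$ exact function values. Their proof views a transcript as an affine slice of a Wishart density, as ours does, and compares the mean of the matrix on the slice with the mean of its inverse. By polarization, an inner product is a difference of two values of a quadratic form, so their bound is the counterpart of ours without the factor $\log(1/\varepsilon)$. With a separate, non-quadratic family they prove $\Omega(d\log(1/\varepsilon))$ for fixed $K$, and they leave the joint dependence on $K$ and $\varepsilon$ open. Theorem 2 determines it for quadratics in every dimension, with accuracy measured relative to the initial suboptimality.

| Query | Lower bound | Dimension | Reference |
|---|---|---|---|
| Matrix-vector product | $\sqrt K\log(1/\varepsilon)$ | $d\gtrsim K\log^2(1/\varepsilon)$ | Shamir (2026) |
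| Function value | $d\min\{d,\sqrt K\}$ | any | Dorn et al. (2026) |
| Matrix-vector product | $\min\{d,\sqrt K\log(1/\varepsilon)\}$ | any | Corollary 8 |
| Any linear measurement | $d\min\{d,\sqrt K\log(1/\varepsilon)\}$ | any | Theorem 7 |

Table 1: Lower bounds for randomized algorithms on positive definite systems, up to constants and for small $\varepsilon$.

*Rank Reduction and Testing*: Lowering the rank of a semidefinite matrix by moving to the boundary of an affine slice is the argument of Barvinok (1995) and Pataki (1998). It shows that a slice contains a matrix of low rank, and we need a version that keeps track of volume. Swartworth and Woodruff (2023) bound the number of matrix-vector products needed to distinguish Wishart matrices of different ranks. Needell et al. (2022) study testing semidefiniteness from linear measurements.

### 1.3 Discussion

Our bounds are query bounds in exact arithmetic. Theorem 1 does not apply to algorithms that work on individual coordinates of the data, such as those based on fast matrix multiplication. It also says nothing about the term $m\log(1/\varepsilon)$ in the upper bounds. We have not tried to optimize the constants.

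### 1.4 Organization of the Paper

Section 2 defines the models. Section 3 states the main theorems and reduces inner products to linear measurements. Section 4 turns a solver into a rank test, and Section 5 proves the bound on rank tests.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\mathbf x\|_A\triangleq\sqrt{\mathbf x^\top A\mathbf x}$. The space $\mathbb S_p$ of symmetric $p\times p$ matrices carries the inner product $\langle M,H\rangle=\operatorname{tr}(MH)$, its norm $|\cdot|$, and the associated Lebesgue measure and Hausdorff measures $\mathcal H^k$. The open cone of positive definite matrices is $\mathcal P_p$. Constants $c_i$, $C_i$ and those hidden in $O(\cdot)$ are absolute.

Algorithms are Borel functions of their input, an independent random seed and the answers received so far. They respect their query budget on every input.

### 2.1 Models

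An *$(m,d,\kappa,\lambda)$-instance* is a system (1) with

$$A\succeq I\qquad\text{and}\qquad m(\|\mathbf v_i\|^2+\lambda)\le\kappa\ \text{ for all } i.$$

Thus $\kappa$ bounds the condition number that governs SVRG. The case $\lambda=1/m$ is ridge regression with strong convexity supplied by the regularizer. In that case every reweighted subsample also has condition number at most $\kappa$. The leverage scores are $\tau_i\triangleq\operatorname{tr}\big(A^{-1}(\mathbf v_i\mathbf v_i^\top+\lambda I)\big)$.

**Definition 3.** An *inner-product algorithm* receives $m,d,\kappa,\lambda$ and arbitrary estimates $\hat\tau_i\in[\tau_i/2,2\tau_i]$. In each query it specifies the coefficients of two linear combinations of $\mathbf v_1,\dots,\mathbf v_m,\mathbf b$ and learns their inner product. It outputs the coefficients of one more such combination $\hat{\mathbf x}$.

Conjugate gradients, SVRG and its accelerated versions, all started at zero, are of this form. So is FQS when its sample is drawn using the $\hat\tau_i$.

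**Definition 4.** A *measurement* of $H\in\mathbb S_d$ returns $\langle M,H\rangle$ for an adaptively chosen $M\in\mathbb S_d$. For $\alpha\in[0,1]$, a *$(K,\varepsilon,\alpha)$-solver* receives $\mathbf c\in\mathbb R^d$, measures $H$, and outputs $\hat{\mathbf y}$. For every $\mathbf c$ and every $I\preceq H\preceq KI$ it must satisfy, with probability at least $1/2$,

$$\|H^\alpha(\hat{\mathbf y}-\mathbf y)\|\le\varepsilon\|H^\alpha\mathbf y\|,\qquad\text{where }\mathbf y=H^{-1}\mathbf c.$$

The values $\alpha=0,\frac12,1$ give the Euclidean error, the energy error and the residual. We call $F:\mathbb S_p\to[0,1]$ a *$T$-query function* if $F(H)$ is the acceptance probability of an algorithm that makes at most $T$ measurements of $H$.

### 2.2 Wishart Integrals

For $a,\theta\ge0$ define

$$Z_p(a,\theta)\triangleq\int_{\mathcal P_p}\det(B+\theta I)^a e^{-\operatorname{tr}B}\,dB,\qquad Z_p(a)\triangleq Z_p(a,0).$$

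The multivariate gamma integral (Muirhead, 1982, Section 2.1) gives

$$Z_p(a)=z_p\prod_{i=1}^p\Gamma\Big(a+\frac{i+1}2\Big), \tag{2}$$

where $z_p$ depends only on $p$.

Let $\mu$ be the probability measure on $\mathcal P_d$ with density $e^{-\operatorname{tr}W}/Z_d(0)$. It is the law of $XX^\top/2$ for a standard Gaussian $d\times(d+1)$ matrix $X$. The standard bound $\mathbb E\|X\|\le\sqrt d+\sqrt{d+1}\le2.5\sqrt d$ and Markov's inequality give

$$\Pr_{W\sim\mu}\big(\|W\|\le50d\big)\ge3/4. \tag{3}$$

**Lemma 5.** *Let $a\ge0$ and $\theta>0$, and let $B\in\mathcal P_p$ have density proportional to $\det(B+\theta I)^ae^{-\operatorname{tr}B}$. Then*

$$\mathbb E\operatorname{tr}(B+\theta I)^{-1}\le\min\{\sqrt{2p/\theta},\ p/\theta\}.$$

**Proof** The second bound is immediate. For the first, let $G=(B+\theta I)^{-1}$ and consider the vector field $V(B)=I-\theta G=BG$. If $B\mathbf u=0$ then $\langle\mathbf u\mathbf u^\top,V\rangle=0$, so $V$ has no flux through the boundary of the cone. Its derivative is $M\mapsto\theta GMG$, and hence

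$$\operatorname{div}V=\tfrac\theta2\big((\operatorname{tr}G)^2+\operatorname{tr}G^2\big).$$

The divergence theorem gives $\mathbb E[\operatorname{div}V+a\operatorname{tr}(GV)-\operatorname{tr}V]=0$. Since $\operatorname{tr}(GV)\ge0$ and $\operatorname{tr}V\le p$, we get $\frac\theta2\mathbb E(\operatorname{tr}G)^2\le p$. Jensen's inequality finishes the proof. ■

## 3 Main Theorems

**Theorem 6.** *Let $m\ge d$, $\kappa\ge10d$, $0\le\lambda\le1/m$ and $0<\varepsilon\le1/4$. Suppose that an inner-product algorithm makes at most $T$ queries, and that on every $(m,d,\kappa,\lambda)$-instance it achieves*

$$\|\hat{\mathbf x}-A^{-1}\mathbf b\|\le\varepsilon\|A^{-1}\mathbf b\|$$

*with probability at least $1/2$. Then*

$$T+d\ge c_1\min\{d^2,\ \sqrt{\kappa d}\,\log(1/\varepsilon)\}.$$

*The same holds with $\|\cdot\|_A$ in place of $\|\cdot\|$. For that norm, $\lambda=1/m$ and $m=O(d)$, the bound is attained up to a constant factor.*

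**Theorem 7.** *Let $d\ge1$, $K\ge2$, $0<\varepsilon\le1/2$ and $\alpha\in[0,1]$. Every $(K,\varepsilon,\alpha)$-solver that makes at most $T$ measurements satisfies*

$$T+d\ge c_2\,d\min\{d,\ \sqrt K\log(1/\varepsilon)\}.$$

*A deterministic solver attains this bound up to a constant factor.*

Consider the quadratic $Q(\mathbf y)=\frac12\mathbf y^\top H\mathbf y-\mathbf c^\top\mathbf y$ with known $\mathbf c$. A value or a directional derivative of $Q$ is one measurement, and a gradient is $d$ measurements. Moreover, $Q(\hat{\mathbf y})-\min Q=\frac12\|\hat{\mathbf y}-H^{-1}\mathbf c\|_H^2$. Taking $\alpha=1/2$ gives the following.

**Corollary 8.** *Let $K\ge2$ and $0<\varepsilon\le1/2$, and put $n=\min\{d,\sqrt K\log(1/\varepsilon)\}$. Suppose that for all $\mathbf c$ and all $I\preceq H\preceq KI$, an algorithm achieves $Q(\hat{\mathbf y})-\min Q\le\varepsilon^2(Q(0)-\min Q)$ with probability at least $1/2$. If it queries values and directional derivatives, it needs at least $c_2dn-d$ queries. If it queries gradients, it needs at least $c_2n-1$.*

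We first derive Theorem 6 from Theorem 7.

**Proof [Proof of Theorem 6]** Put $K=\kappa/(5d)\ge2$ and $\rho=m\lambda\in[0,1]$. Given $\mathbf c$ and measurement access to a matrix $I\preceq H\preceq KI$, we simulate the algorithm on the following instance.

Let $U=(2H-\rho I)^{1/2}$, with columns $\mathbf u_1,\dots,\mathbf u_d$. Then $U$ commutes with $H$, and $H\preceq U^2\preceq2H$. Write $m=\sum_{j=1}^dm_j$ with $m_j\in\{\lfloor m/d\rfloor,\lceil m/d\rceil\}$, so that $m/(2d)\le m_j\le2m/d$. The data consist of $m_j$ copies of $\mathbf u_j/\sqrt{m_j}$ for each $j$, and $\mathbf b=2U\mathbf c$. We have

$$A=U^2+\rho I=2H\succeq I,\qquad m(\|\mathbf v_i\|^2+\lambda)\le4dK+1\le\kappa,$$

so the instance is valid. A copy of $\mathbf u_j/\sqrt{m_j}$ has leverage score

$$\frac{[U^2(2H)^{-1}]_{jj}}{m_j}+\lambda\operatorname{tr}(2H)^{-1}\in\Big[\frac1{2m_j},\frac2{m_j}\Big].$$

We may therefore supply the estimates $\hat\tau_i=1/m_j$, which do not depend on $H$.

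Every linear combination of the data has the form $U\mathbf z$, where $\mathbf z$ is determined by the coefficients and $\mathbf c$. Since

$$(U\mathbf z)^\top(U\mathbf z')=2\mathbf z^\top H\mathbf z'-\rho\,\mathbf z^\top\mathbf z',$$

each query costs one measurement. The output is $\hat{\mathbf x}=U\hat{\mathbf y}$ for a known $\hat{\mathbf y}$, while $A^{-1}\mathbf b=U\mathbf y$ with $\mathbf y=H^{-1}\mathbf c$.

Because $H\preceq U^2\preceq2H$, the Euclidean guarantee yields a $(K,\sqrt2\varepsilon,\frac12)$-solver. Because $2H^2\preceq UAU\preceq4H^2$, the guarantee in $\|\cdot\|_A$ yields a $(K,\sqrt2\varepsilon,1)$-solver. In both cases Theorem 7 gives the lower bound, since $\sqrt2\varepsilon\le1/2$ and $\log(1/(\sqrt2\varepsilon))\ge\frac34\log(1/\varepsilon)$.

For the last claim, $(m+1)^2$ queries reveal the Gram matrix of the data. This determines coefficients for the solution, which lies in their span. Alternatively, run Katyusha (Allen-Zhu, 2017) from zero on the $\kappa$-smooth components $\frac m2(\mathbf v_i^\top\mathbf x)^2$ with the $1$-strongly convex proximal term $\frac12\|\mathbf x\|^2-\mathbf b^\top\mathbf x$. It reduces the expected suboptimality by a factor $\varepsilon^2/2$ using $O((m+\sqrt{\kappa m})\log(1/\varepsilon))$ component gradients. Each gradient costs one inner product, and all other steps are linear combinations. Markov's inequality gives success probability at least $1/2$. ■

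## 4 From Solvers to Rank Tests

We prove Theorem 7 using the following result, whose proof is in Section 5. From now on $R\triangleq100d$.

**Theorem 9.** *Let $s$ be an integer with $1\le s\le d/10^4$, and let $F$ be a $T$-query function on $\mathbb S_d$ with $T\le d^2/16$. Suppose that $F(H)\le\delta$ for every $H\succeq0$ of rank $d-s$. Then*

$$\int_{\|H\|\le R}F(H)\,d\mu(H)\le e^{C_0s^2}\delta.$$

**Proof [Proof of Theorem 7]** For the upper bound, we can read $H$ with $d(d+1)/2$ measurements. We can also run Chebyshev iteration, which uses $O(\sqrt K\log(1/\varepsilon))$ products with $H$. It leaves the error $r(H)\mathbf y$ for a polynomial with $|r|\le\varepsilon$ on $[1,K]$, which suffices for every $\alpha$.

For the lower bound we may assume $d\ge2\cdot10^4$, by taking $c_2$ small. We may also assume $K\le d^2$, since a solver for a larger $K$ is a solver for $K=d^2$, where the bound is already of order $d^2$. Set

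$$s=\max\Big\{2,\Big\lfloor\frac d{10^4\sqrt K}\Big\rfloor\Big\},\qquad\theta=\frac{50d}{K-1},\qquad k=\Big\lfloor\frac d{200}\Big\rfloor,\qquad J=\Big\lfloor\frac{d^2}{32(T+d)}\Big\rfloor.$$

These choices satisfy

$$2\le s\le\frac d{10^4},\qquad s\le\frac{2d}{\sqrt K},\qquad\frac1d\le\theta\le50d,\qquad d\theta=O(s^2). \tag{4}$$

The test starts with a smoothing step, which avoids a loss of $\log K$ when we change norms. Let $q$ be the polynomial of degree $k$ defined by

$$q(R\sin^2\phi)=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi}.$$

Then $q(0)=1$, and $q(x)^2\le\min\{1,\beta/x\}$ on $(0,R]$, where $\beta=R/(2k+1)^2=O(1/d)$. For all $z>0$ we have $\min\{1,z\}^3z^{-2\alpha}\le z$. Taking $z=\beta/x$ gives

$$x^{2\alpha}q(x)^6\le\beta^{2\alpha+1}/x\qquad(0<x\le R). \tag{5}$$

Let $g(x)=(1-q(x)^3)/x$, a polynomial of degree $3k-1$. The test is Algorithm 1, with a constant $C_1$ chosen below.

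---

**Algorithm 1** Rank Test

**Input:** measurement access to $H\in\mathbb S_d$

1. Draw $\mathbf y\sim N(0,I_d)$ and compute $\mathbf c=H\mathbf y$.
2. Compute $\mathbf y_0=g(H)\mathbf c$.
3. **For** $t=0$ to $J-1$: run the solver with a fresh seed on the matrix $H/\theta$ and the vector $(\mathbf c-H\mathbf y_t)/\theta$, and add its output to $\mathbf y_t$ to obtain $\mathbf y_{t+1}$.
4. **Accept** if $\|\mathbf y_J-\mathbf y\|\le C_1\varepsilon^J$.

---

The test makes at most $3kd+J(T+d)\le d^2/16$ measurements. Let $F(H)$ be its acceptance probability.

*Singular Inputs:* Fix $H\succeq0$ of rank $d-s$. The vector $\mathbf y_J$ is a function of $H\mathbf y$ and the solver's seeds. It is therefore independent of the $s$ coordinates of $\mathbf y$ in an orthonormal basis of $\ker H$. These coordinates are independent standard Gaussians. Given $\mathbf y_J$, acceptance confines each of them to an interval of length $2C_1\varepsilon^J$. Hence

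$$F(H)\le(C_1\varepsilon^J)^s. \tag{6}$$

*Well-Conditioned Inputs:* Let $H=W+\theta I$ with $W\sim\mu$. By Lemma 5 and (4),

$$\mathbb E\,\mathbf y^\top H^{-1}\mathbf y\le\sqrt{2d/\theta}\le\sqrt2\,d.$$

By (3) and Markov's inequality, with probability at least $1/2$ we have both $\|W\|\le50d$ and $\mathbf y^\top H^{-1}\mathbf y\le6d$. Fix such $W$ and $\mathbf y$. Then $I\preceq H/\theta\preceq KI$ and $\|H\|\le R$. Since $\mathbf y-\mathbf y_0=q(H)^3\mathbf y$, inequality (5) gives

$$\|H^\alpha(\mathbf y-\mathbf y_0)\|\le\beta^\alpha\sqrt{6d\beta}.$$

The system in round $t$ has exact solution $\mathbf y-\mathbf y_t$. With probability at least $2^{-J}$ all calls to the solver succeed, and in that case

$$\|\mathbf y-\mathbf y_J\|\le\theta^{-\alpha}\|H^\alpha(\mathbf y-\mathbf y_J)\|\le(\beta/\theta)^\alpha\sqrt{6d\beta}\;\varepsilon^J.$$

As $\beta/\theta\le d\beta=O(1)$, the right side is at most $C_1\varepsilon^J$ for a suitable absolute constant $C_1$, and the test accepts.

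*Comparison:* The law of $W+\theta I$ has density at most $e^{d\theta}$ with respect to $\mu$. Theorem 9 and (6) therefore give

$$2^{-J-1}\le e^{d\theta}\int_{\|H\|\le R}F\,d\mu\le e^{d\theta+C_0s^2}(C_1\varepsilon^J)^s.$$

Taking logarithms and using (4), we get $J(s\log(1/\varepsilon)-\log2)\le C_2s^2$. Since $s\ge2$ and $\varepsilon\le1/2$, this implies $J\le2C_2s/\log(1/\varepsilon)$. Consequently

$$\frac{d^2}{32(T+d)}<J+1\le1+\frac{4C_2d}{\sqrt K\log(1/\varepsilon)},$$

which rearranges to the claimed bound. ■

## 5 A Volumetric Rank Reduction

Throughout this section $1\le s\le d/10^4$ and $D\triangleq d^2/16$. For a positive semidefinite matrix $H$ of any size, define the weight

$$w_{a,\theta}(H)\triangleq\mathbf 1\{\|H\|\le R+\theta\}\,\det(H+\theta I)^a\,e^{-\operatorname{tr}H}.$$

The parameter $a$ will count the kernel vectors created so far, and $\theta$ will record how far the mass has moved. Let $\Sigma_p\subset\mathbb S_p$ be the smooth hypersurface of positive semidefinite matrices of rank $p-1$, and let $\sigma$ be its surface measure.

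### 5.1 Proof of Theorem 9

We use two lemmas. The first lowers the rank by one, and the second evaluates the resulting integrals.

**Lemma 10.** *Let $d/2\le p\le d$ and $a,\theta\ge0$. For every $T$-query function $F$ on $\mathbb S_p$ with $T\le d^2/16$,*

$$\int_{\mathcal P_p}F\,w_{a,\theta}\,dH\le\int_\theta^\infty\Big(\frac{R+\theta}{R+\theta'}\Big)^D\int_{\Sigma_p}F\,w_{a,\theta'}\,d\sigma\,d\theta'.$$

**Lemma 11.** *For each $p\ge2$ there is a number $\gamma_p$ such that, for every Borel function $g\ge0$,*

$$\int_{\Sigma_p}g\,d\sigma=\gamma_p\,\mathbb E_V\int_{\mathcal P_{p-1}}g(VBV^\top)\det B\,dB, \tag{7}$$

*where $V$ is a uniformly random $p\times(p-1)$ matrix with orthonormal columns. Moreover, for integers $0\le a<s$ and all $\theta\ge0$,*

$$\gamma_{d-a}\frac{Z_{d-a-1}(a+1)}{Z_{d-a}(a)}\le\frac{d^{a+1}}{(a!)^2}, \tag{8}$$

$$Z_{d-s}(s,\theta)\le e^{O(s^2)}(1+\theta/R)^{D/2}Z_{d-s}(s). \tag{9}$$

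**Proof [Proof of Theorem 9]** For $0\le a\le s$, let $U_a$ be a uniformly random $d\times(d-a)$ matrix with orthonormal columns, and define

$$\Phi_a(\theta)\triangleq\mathbb E_{U_a}\int_{\mathcal P_{d-a}}F(U_aBU_a^\top)\,w_{a,\theta}(B)\,dB.$$

By orthogonal invariance, the quantity we must bound is $\Phi_0(0)/Z_d(0)$. By assumption, $\Phi_s(\theta)\le\delta Z_{d-s}(s,\theta)$.

For fixed $U_a$, the map $B\mapsto F(U_aBU_a^\top)$ is a $T$-query function on $\mathbb S_{d-a}$. For $a<s$ we apply Lemma 10 to it, followed by (7). The product $U_aV$ has the law of $U_{a+1}$, and

$$w_{a,\theta'}(VBV^\top)\det B=(\theta')^a\,w_{a,\theta'}(B)\det B\le(\theta')^a\,w_{a+1,\theta'}(B).$$

We obtain the recursion

$$\Phi_a(\theta)\le\gamma_{d-a}\int_\theta^\infty\Big(\frac{R+\theta}{R+\theta'}\Big)^D(\theta')^a\,\Phi_{a+1}(\theta')\,d\theta'.$$

When we iterate it, the ratios telescope. Writing $S=s(s+1)/2$ and $\bar\gamma=\prod_{a=0}^{s-1}\gamma_{d-a}$,

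$$\begin{aligned}
\Phi_0(0)&\le\bar\gamma\int_{0<\theta_1<\dots<\theta_s}\Big(\prod_{a=0}^{s-1}\theta_{a+1}^{\,a}\Big)(1+\theta_s/R)^{-D}\,\Phi_s(\theta_s)\,d\theta_1\cdots d\theta_s\\
&\le\bar\gamma\int_0^\infty\theta^{S-1}(1+\theta/R)^{-D}\,\Phi_s(\theta)\,d\theta\\
&\le\delta\,e^{O(s^2)}\,\bar\gamma\,Z_{d-s}(s)\int_0^\infty\theta^{S-1}(1+\theta/R)^{-D/2}\,d\theta.
\end{aligned}$$

The second line uses $\theta_a\le\theta_s$, and the third uses (9).

The last integral is a beta integral. With $n=D/2$ we have $S\le s^2\le n/2$, so it equals

$$\frac{R^S(S-1)!}{(n-1)\cdots(n-S)}\le\Big(\frac{2RS}n\Big)^S\le\Big(\frac{6400s^2}d\Big)^S.$$

Multiplying the inequalities (8) gives $\bar\gamma Z_{d-s}(s)/Z_d(0)\le d^S/\prod_{a<s}(a!)^2$. The powers of $d$ cancel, and we are left with

$$\frac{\Phi_0(0)}{Z_d(0)}\le\delta\,e^{O(s^2)}\frac{s^{s(s+1)}}{\prod_{a<s}(a!)^2}=\delta\,e^{O(s^2)}\,s^{2s}\prod_{a=0}^{s-1}\Big(\frac{s^a}{a!}\Big)^2.$$

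Since $s^a/a!\le e^s$ and $s\le e^s$, the right side is at most $\delta e^{O(s^2)}$. ■

### 5.2 Proof of Lemma 10

We first reduce the lemma to a statement about a single affine slice. For $H\in\Sigma_p$ with unit kernel vector $\mathbf u$, the inward unit normal to $\Sigma_p$ at $H$ is $N(H)=\mathbf u\mathbf u^\top$. For an affine subspace $L\subseteq\mathbb S_p$, let $P_L$ be the orthogonal projection onto its direction space.

Call $L$ *admissible* if it meets $\mathcal P_p$ and the positive semidefinite matrices of rank at most $p-2$ in $L$ form an $\mathcal H^{\dim L-1}$-null set. The whole space is admissible, because these matrices form a finite union of manifolds of codimension at least $3$.

Suppose that $L$ contains some $H_0\in\mathcal P_p$. Then $\langle N(H),H_0-H\rangle=\mathbf u^\top H_0\mathbf u>0$ for all $H\in L\cap\Sigma_p$. Hence $P_LN\ne0$ there, and $L\cap\Sigma_p$ is a smooth hypersurface of $L$. For Borel functions $f,g\ge0$ define the interior and boundary integrals

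$$\mathcal I_L(f)\triangleq\int_{L\cap\mathcal P_p}f\,d\mathcal H^{\dim L},\qquad\mathcal B_L(g)\triangleq\int_{L\cap\Sigma_p}\frac g{|P_LN|}\,d\mathcal H^{\dim L-1}.$$

For $L=\mathbb S_p$ these are $\int_{\mathcal P_p}f\,dH$ and $\int_{\Sigma_p}g\,d\sigma$.

**Lemma 12.** *Suppose that $\mathcal I_L(f)\le\mathcal B_L(g)$ for every admissible $L$ of dimension at least $D$ on which the trace is constant. Then $\mathcal I_{\mathbb S_p}(Ff)\le\mathcal B_{\mathbb S_p}(Fg)$ for every $T$-query function $F$ with $T+1+D\le\dim\mathbb S_p$.*

**Proof** By Tonelli's theorem we may fix the seed and assume that the algorithm is deterministic.

Consider an admissible $L$ of dimension at least $2$ and a measurement $M$ that is not constant on $L$. Let $E=P_LM/|P_LM|$. The level sets of the measurement in $L$ are the hyperplanes $L_y=\{H\in L:\langle E,H\rangle=y\}$. Let $Y$ be the open interval of those $y$ for which $L_y$ meets $\mathcal P_p$. We record three facts.

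First, $L_y$ is admissible for almost every $y\in Y$. Indeed, by Eilenberg's inequality an $\mathcal H^k$-null set meets almost every level set of a Lipschitz function in an $\mathcal H^{k-1}$-null set (Federer, 1969, 2.10.25).

Second, Fubini's theorem gives $\mathcal I_L(Ff)=\int_Y\mathcal I_{L_y}(Ff)\,dy$.

Third, the gradient of $\langle E,\cdot\rangle$ along the hypersurface $L\cap\Sigma_p$ has length

$$\sqrt{1-\frac{\langle E,N\rangle^2}{|P_LN|^2}}=\frac{|P_{L_y}N|}{|P_LN|}.$$

This is positive on the part of the hypersurface lying over $Y$. The coarea formula (Federer, 1969, 3.2.22), applied to that part, gives $\mathcal B_L(Fg)\ge\int_Y\mathcal B_{L_y}(Fg)\,dy$.

It follows that the inequality $\mathcal I(Ff)\le\mathcal B(Fg)$ holds on $L$ whenever it holds on every admissible $L_y$.

We now prove the following claim by induction on $t$. The inequality holds on every admissible $L$ of constant trace and dimension at least $D+t$ on which $F$ can be computed with at most $t$ measurements. For $t=0$, the function $F$ is constant on $L$ and the claim is the hypothesis of the lemma. For $t\ge1$, a first measurement that is constant on $L$ can be skipped. Otherwise we slice $L$ along it. On each $L_y$ the function $F$ can be computed with $t-1$ measurements, so the induction hypothesis applies.

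Finally, we slice $\mathbb S_p$ along $M=I$ and apply the claim with $t=T$. ■

**Proof [Proof of Lemma 10]** We have $\dim\mathbb S_p-1\ge p^2/2\ge d^2/8\ge T+D$. It therefore suffices to verify the hypothesis of Lemma 12 for

$$f=w_{a,\theta},\qquad g=\int_\theta^\infty\Big(\frac{R+\theta}{R+\theta'}\Big)^Dw_{a,\theta'}\,d\theta'.$$

Let $L$ be admissible, of dimension $n\ge D$ and of constant trace. We may assume that some $H_0\in L\cap\mathcal P_p$ has $\|H_0\|\le R+\theta$, since otherwise $\mathcal I_L(f)=0$.

The set $L\cap\mathcal P_p$ is bounded, convex and open in $L$. By admissibility, its boundary is $L\cap\Sigma_p$ up to a null set. At a point $H\in L\cap\Sigma_p$ with unit kernel vector $\mathbf u$, the distance from $H_0$ to the supporting hyperplane in $L$ is

$$\frac{\langle N(H),H_0-H\rangle}{|P_LN(H)|}=\frac{\mathbf u^\top H_0\mathbf u}{|P_LN(H)|}\le\frac{R+\theta}{|P_LN(H)|}.$$

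Integrating along rays from $H_0$, and writing $H_t=tH+(1-t)H_0$, we get

$$\mathcal I_L(f)\le\int_{L\cap\Sigma_p}\frac{R+\theta}{|P_LN(H)|}\int_0^1t^{n-1}w_{a,\theta}(H_t)\,dt\,d\mathcal H^{n-1}(H). \tag{10}$$

Substitute $t=(R+\theta)/(R+\theta')$ with $\theta'\in(\theta,\infty)$. We compare the three factors of $w_{a,\theta}(H_t)$ with those of $w_{a,\theta'}(H)$.

- Since $0\preceq tH\preceq H_t$, the condition $\|H_t\|\le R+\theta$ implies $\|H\|\le R+\theta'$.
- Since $(1-t)(R+\theta)=t(\theta'-\theta)\le\theta'-\theta$, we have $H_t+\theta I\preceq H+\theta'I$, and the determinants are ordered in the same way.
- The trace is constant on $L$, so $\operatorname{tr}H_t=\operatorname{tr}H$.

Thus $w_{a,\theta}(H_t)\le w_{a,\theta'}(H)$. Moreover,

$$(R+\theta)\,t^{n-1}\,|dt|=t^{n+1}\,d\theta'\le t^D\,d\theta'.$$

The right side of (10) is therefore at most $\mathcal B_L(g)$. This bound does not involve $H_0$, so the centers need not be chosen measurably in $L$. ■

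### 5.3 Proof of Lemma 11

**Proof** At a matrix with a simple smallest eigenvalue, $\lambda_{\min}$ has a gradient of unit length. The set of such matrices with $\lambda_{\min}=\tau$ is the translate $\Sigma_p+\tau I$. The coarea formula gives

$$\int_{\mathcal P_p}\varphi(H)\,dH=\int_0^\infty\int_{\Sigma_p}\varphi(H+\tau I)\,d\sigma(H)\,d\tau. \tag{11}$$

By Weyl's integration formula, Lebesgue measure on $\mathbb S_p$ is a constant times Haar measure on the eigenvectors times the density $\prod_{i<j}|\lambda_i-\lambda_j|$ on the eigenvalues. Write the eigenvalues as $\tau,\tau+\nu_1,\dots,\tau+\nu_{p-1}$ with $\nu_i>0$. The density becomes

$$\prod_i\nu_i\cdot\prod_{i<j}|\nu_i-\nu_j|,$$

which does not depend on $\tau$. For a matrix $B\in\mathcal P_{p-1}$ with eigenvalues $\nu_i$, the first factor is $\det B$ and the second is the Weyl density on $\mathbb S_{p-1}$. Comparing with (11) proves (7).

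Taking $\varphi(H)=e^{-\operatorname{tr}H}$ in (11) and using (7) gives $Z_p(0)=\gamma_pZ_{p-1}(1)/p$. By (2),

$$\frac{Z_{p-1}(a+1)}{Z_p(a)}=\frac{z_{p-1}}{z_p}\cdot\frac{\Gamma(a+p/2+1)}{\Gamma(a+1)\,\Gamma(a+3/2)}.$$

Dividing this identity by its value at $a=0$, we obtain

$$\gamma_p\frac{Z_{p-1}(a+1)}{Z_p(a)}=p\prod_{i=1}^a\frac{p/2+i}{i\,(i+1/2)}.$$

For $p=d-a$, both $p$ and each $p/2+i$ are at most $d$. This proves (8).

For (9), differentiating under the integral and applying Lemma 5 gives

$$\frac{\partial}{\partial\theta}\log Z_{d-s}(s,\theta)\le\psi(\theta)\triangleq s\min\{\sqrt{2d/\theta},\ d/\theta\}.$$

Let $\theta_0=10^8s^2/d\le d$. Then $\int_0^{\theta_0}\psi\le2s\sqrt{2d\theta_0}=O(s^2)$. For larger $\theta$ we have

$$\psi(\theta)\le\frac{\sqrt2\,d}{10^4}\le\frac d{3232}\le\frac D{2(R+\theta)}\qquad(\theta_0\le\theta\le d),$$

$$\psi(\theta)\le\frac{d^2}{10^4\,\theta}\le\frac{d^2}{3232\,\theta}\le\frac D{2(R+\theta)}\qquad(\theta\ge d).$$

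Integrating these bounds proves (9). ■
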